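\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\bias}{\mathrm{bias}}
\title{Single-Task Learnability Implies Collaborative Speedup\\ in Federated and Multi-Task Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Suppose $N$ agents face the same unknown dynamics, and each wants an optimal policy for its own reward. Collaboration is known to help when the dynamics have special structure, for example when they are tabular or linear. We prove that no structural assumption is needed. Take any class of dynamics on which every bounded trajectory reward can be optimized by a lone agent in $n$ episodes. Then $N$ arbitrary tasks can all be solved, to the same accuracy $\eps$ up to a constant, with $\mathrm{poly}(n,B,1/\eps)\log^2N$ episodes \emph{in total}, where $B$ is the description length of one trajectory. The bound involves no heterogeneity measure, coverage coefficient or size of the model class. The proof merges many tasks into one, and shows that a failure to share experience would let the single-task learner violate a set-disjointness lower bound. For finite model classes, learnability of Markov rewards suffices, the cost is linear in $n$, and the rewards stay private. In general, we show that learnability of Markov rewards does not suffice, and that exploration which ignores the tasks can be exponentially more expensive.
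\end{abstract}

\section{Introduction}
Federated reinforcement learning (RL) rests on the hope that agents who pool their experience will each need less of it. This is well understood for identical agents~\cite{khodadadian}. Zhu, Heath and Mitra~\cite{zhu} studied agents with common transitions and different rewards, and analyzed the speedup of a drift-corrected policy gradient method. Their algorithm, like those in~\cite{wang,labbi}, seeks one policy for the \emph{average} task. That policy can be poor for every individual agent, and~\cite{zhu} closes by proposing the study of personalized policies.

It is much less clear that collaboration should help with personalization. In a large state space, different tasks can lead to unrelated regions, so the data of one agent may appear useless to another. The known positive answers exclude this possibility by assuming structure in the dynamics. In this paper, \emph{we show that whenever a single agent can learn every task with polynomially many episodes, exponentially many agents can learn all their own tasks with polynomially many episodes between them.}

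\textbf{Our model.} As in~\cite{zhu}, the agents share a transition kernel, sample truncated trajectories independently, and communicate through a server. The kernel belongs to a known but arbitrary class. Each agent knows its own reward, and the rewards need not be related. Our \textbf{contributions} are the following.

$\bullet$ \textbf{New algorithm.} We give a reduction, \texttt{FedMerge}, that uses a single-task learner as a black box. It evaluates any $M$ policy--task pairs at a cost that grows as $\log^2M$ (Theorem~\ref{thm:eval}).

$\bullet$ \textbf{Key structural result.} In place of the average MDP of~\cite{zhu}, we construct a \emph{merged task}. Its optimal value exposes an error in any one of many value predictions, without diluting that error (Proposition~\ref{prop:merge}).

$\bullet$ \textbf{Personalized speedup for every learnable class.} All $N$ agents obtain globally near-optimal policies from $\mathrm{poly}(n,B,1/\eps)\log^2N$ episodes in total (Theorem~\ref{thm:main}). For finite classes, we obtain a bound that is linear in $n$ and independent of $N$ (Theorem~\ref{thm:finite}).

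$\bullet$ \textbf{Limits.} The general theorem becomes false if only Markov rewards are assumed learnable, if exploration must ignore the tasks, or if the dependence on $B$ is dropped (Proposition~\ref{prop:limits}).

These results concern sample complexity. The polynomial in Theorem~\ref{thm:main} has high degree, the server's computation is unrestricted, and, unlike in~\cite{zhu}, the server sees states and actions.

\textbf{Discussion of Related Work.} Woo, Joshi and Chi~\cite{woo} prove a linear speedup for personalized federated RL in tabular MDPs with known rewards. Earlier tabular results with little or no dependence on the number of tasks include~\cite{dann,zhang,jin}. Beyond the tabular case, the main tool has been reward-free exploration. It is available for linear MDPs~\cite{wagenmaker}, for low-rank MDPs~\cite{flambe}, under completeness together with bounded Bellman eluder dimension or coverability~\cite{rfolive,xie}, and for model classes of small entropy with a bounded reward-free decision-estimation coefficient~\cite{cmb}. Simultaneous policy evaluation has been studied in tabular MDPs~\cite{caesar,russo}. These works start from a structural condition, whereas we start from the existence of a learner. Proposition~\ref{prop:limits} shows that no reward-free method can yield our main theorem.

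We borrow several tools. The cut-and-paste argument is from the set-disjointness lower bound of~\cite{bjks}. Reducing correlation by conditioning appears in~\cite{rt}, and our baseline update is a form of multiaccuracy boosting~\cite{hkrr}. A separation of trajectories into a part covered by importance sampling and a policy-specific part appears in~\cite{jia}. Combining information gain with minimax duality is standard in interactive learning; see~\cite{fkqr}.

\section{Problem Formulation}
\textbf{RL setting.} Let $\cS$ and $\cA$ be finite state and action spaces, each with at least two elements. All agents have the same unknown kernel $P$, which lies in a known class $\cP$. An episode produces a trajectory $\tau=(s_0,a_0,\ldots,a_{K-1},s_K)$. The state $s_0$ is fixed; a random start can be modeled by an extra first step. There are $e^B$ trajectories, where
\[
B\triangleq K\log(|\cS||\cA|).
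\]
Policies may depend on the history. A \emph{task} is a function $G$ from trajectories to $[0,1]$, and we write
\[
J_P(\pi,G)\triangleq\E^{\pi,P}[G(\tau)],\qquad J_P^*(G)\triangleq\max_\pi J_P(\pi,G).
\]
The normalized, truncated discounted returns of~\cite{zhu} are tasks. We call a task \emph{Markov} if it equals $K^{-1}\sum_{t<K}R(s_t,a_t,s_{t+1})$ for some $R$ with values in $[0,1]$.

\textbf{Single-task learners.} A learner plays $n$ episodes adaptively, using private coins, and then outputs a policy $\hat\pi$. It is defined on all data sequences. A randomized policy is a mixture of deterministic ones, so we may assume that the learner plays and outputs deterministic policies. A task $G$ is \emph{$(\eps,n)$-learnable} if some learner, which may depend on $G$, satisfies
\begin{equation}\label{eq:learn}
\E\big[J_P^*(G)-J_P(\hat\pi,G)\big]\le\eps\qquad\text{for all }P\in\cP.
\end{equation}
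We fix one such learner for each learnable task. Throughout, $0<\eps<1$ and $n\ge\eps^{-2}$, which can be arranged by increasing $n$.

\textbf{Goal.} Agent $i$ has a known task $G_i$ and wants a policy $\hat\pi_i$ whose value is close to $J_P^*(G_i)$. In a \emph{protocol}, the server adaptively chooses policies, and the agents take turns playing them and reporting the trajectories. Running the learners separately costs $Nn$ episodes. There are three obstacles to doing better.

$\bullet$ \textbf{Lack of coverage.} No single distribution of trajectories need cover the policies of interest.

$\bullet$ \textbf{Lack of a learnable model.} The class may be so large that estimating $P$ is infeasible. Information gained about $P$ is then useless as a measure of progress.

$\bullet$ \textbf{Rare failures.} Every agent must be served. A prediction that fails for one unknown agent will not be caught by checking a few random agents.

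\textbf{Desiderata.} We seek a total cost that is polynomial in $n$, $B$, $1/\eps$ and $\log N$, with no other dependence on $\cP$ or on the tasks.

\section{Federated Learning by Task Merging}\label{sec:alg}
A \emph{query} $q=(\pi_q,G_q)$ consists of a deterministic policy and a task. Its value is $v_q=J_P(\pi_q,G_q)$. Algorithm~\ref{alg} estimates these values for a set $\cQ$ of $M\ge2$ queries.

The algorithm takes a finitely supported prior $\mu$ on pairs $(P,q^*)\in\cP\times\cQ$. Here $q^*$ is a hidden query on which the server will be judged, and it may be correlated with $P$. The minimax theorem will later remove the prior. The parameters are
\begin{gather*}
\eta=10^{-5},\qquad r=\lceil6nB/\eta^2\rceil,\qquad\kappa=\eps/r,\qquad m=\lceil r/\eps^2\rceil,\\
T=\lceil rm/\eps^2\rceil,\qquad n_1=mTn,\qquad L=\lceil n_1B/\eta^2\rceil.
\end{gather*}
All the constructions below refer to the current law $\lambda$ of $q^*$.

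\begin{algorithm}[t]
\caption{\texttt{FedMerge}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} queries $\cQ$ and a prior $\mu$ on $(P,q^*)$.
\State Draw $j^*$ uniformly from $\{1,\ldots,\lceil20\eta^{-2}\log M\rceil\}$.
\For{stage $j=1,\ldots,j^*$}
\State Let $\lambda$ be the law of $q^*$ under $\mu$.
\State Run $L$ trials with fresh randomness, obtaining records $E_1,\ldots,E_L$.
\State If $j<j^*$, replace $\mu$ by its posterior given these records.
\EndFor
\State Draw a predicted label for each $q\in\cQ$.
\State Output the estimates obtained from these labels through Eq.~\eqref{eq:is}.
\end{algorithmic}
\end{algorithm}

\textbf{The frontier.} For a trajectory prefix $x$ and a deterministic policy $\pi$, write $x\sim\pi$ if every action in $x$ is the one prescribed by $\pi$. Let
\[
\lambda(x)\triangleq\lambda\{q:x\sim\pi_q\}.
\]
The \emph{frontier} $\cX$ is the set of minimal prefixes with $\lambda(x)<\kappa$. Each member of $\cX$ ends in an action, and a trajectory passes through at most one of them. The frontier can be computed without knowing $P$.

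A \emph{baseline} is a function $c:\cX\to[0,1]$, and a \emph{label} is a pair $y=(q,c)$. The number $c(x)$ is meant to predict the return of $q$ given $x$.

\textbf{The merged task.} Take labels $y_k=(q_k,c_k)$ for $k\in[r]$, a mask $\sigma\in\{0,1\}^r$, and a sign $\xi\in\{\pm1\}$. Say that $k$ \emph{owns} $x\in\cX$ if $k$ is the only index with $\sigma_k=1$ and $x\sim\pi_{q_k}$. For $\xi=1$, define
\begin{equation}\label{eq:merged}
G(\tau)=
\begin{cases}
\frac12+\frac12\big(G_{q_k}(\tau)\one\{\tau\sim\pi_{q_k}\}-c_k(x)\big),&\text{if $\tau$ passes through an $x$ owned by $k$},\\[1mm]
\frac12,&\text{otherwise.}
\end{cases}
\end{equation}
For $\xi=-1$, use the same formula with $1-G_{q_k}$ and $1-c_k$ in place of $G_{q_k}$ and $c_k$. In both cases $G$ takes values in $[0,1]$. It does not depend on the labels with $\sigma_k=0$, and it is unchanged when the labels and the mask are permuted together.

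\textbf{Learning baselines.} One \emph{run} for a query $q$ forms an array $(q_{k,j})_{k\in[r],j\in[m]}$ with $q_{1,1}=q$. The other entries are independent draws from $\lambda$. Each entry starts with the baseline $c_{k,j}\equiv0$. The run repeats the following $T$ times.
\begin{enumerate}
\item Draw $j_1,\ldots,j_r\in[m]$, a mask $\sigma$ and a sign $\xi$, uniformly and independently.
\item Run the learner on the merged task of the labels $(q_{k,j_k},c_{k,j_k})_{k\in[r]}$, obtaining $\hat\pi$.
\item For each $k$ and each $x\sim\hat\pi$ owned by $k$, add $\xi\eps$ to $c_{k,j_k}(x)$ and clip the result to $[0,1]$.
\end{enumerate}
Let $\tilde c_{k,j}$ be the average of $c_{k,j}$ over the starts of the $T$ iterations. The run returns $\tilde c_{1,1}$. The procedure $\texttt{Base}(q)$ returns the average of $m$ independent runs, and so uses $n_1$ episodes.

\textbf{Trials.} An \emph{honest label} is $(q,\texttt{Base}(q))$ with $q$ drawn from $\lambda$. A \emph{trial} generates $r$ honest labels $\mathbf y=(y_1,\ldots,y_r)$ separately, and draws $\sigma$ and $\xi$ uniformly. It runs the learner on their merged task $G$, and plays the resulting policy for $n$ further episodes.

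Let $\hat F$ be the average of $2G(\tau)-1$ over these last episodes. The trial raises an \emph{alarm} if $\hat F\ge1300\eps$. Its \emph{transcript} $\Pi$ consists of the final $2n$ trajectories and the alarm bit. Its \emph{record} is $(\mathbf y,\sigma,\xi,\Pi)$.

\textbf{Prediction.} In the last stage, imagine one extra honest label $y^\circ=(q^\circ,c^\circ)$. Choose $\ell\in\{0,\ldots,L-1\}$ to minimize the conditional mutual information $I(y^\circ;E_{\ell+1}\mid E_1,\ldots,E_\ell)$ under $\mu$, and set $Z=(E_1,\ldots,E_\ell)$. The \emph{predicted label} of $q$ is $(q,c)$, where $c$ is drawn from the law of $c^\circ$ given $Z$ and $q^\circ=q$. This law is computed from $\mu$ and costs no episodes.

Finally, the agents play $\lceil1/(\kappa\eps^2)\rceil$ episodes, each using $\pi_{q'}$ for a fresh $q'$ drawn from $\lambda$. Let $x^-$ denote $x$ without its last action. The estimate of $v_q$ is the average over these episodes of
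\begin{equation}\label{eq:is}
\frac{G_q(\tau)\one\{\tau\sim\pi_q,\ \lambda(\tau)\ge\kappa\}}{\lambda(\tau)}
+\sum_{x\in\cX:\,x\sim\pi_q}\frac{c(x)\one\{x^-\text{ is a prefix of }\tau\}}{\lambda(x^-)}.
\end{equation}
The same episodes serve all queries.

\section{Main Results}
\subsection{A key structural result}
Averaging $r$ tasks divides the contribution of each by $r$. Merging avoids this loss, because the learner chooses which query to follow. To make this precise, let $P(x)$ be the product of the transition probabilities along $x$. A deterministic policy $\pi$ reaches $x\in\cX$ with probability
\[
\nu_\pi(x)\triangleq P(x)\one\{x\sim\pi\},\qquad\text{and}\qquad\sum_{x\in\cX}\nu_\pi(x)\le1.
\]
Write $\nu_q=\nu_{\pi_q}$ and $\|g\|_q^2=\sum_x\nu_q(x)g(x)^2$. Let $W_q(x)$ be the expected value of $G_q$ when $\pi_q$ is followed after $x$. For a label $y=(q,c)$, define
\[
\bias(y)\triangleq\sum_{x\in\cX}\nu_q(x)\big(W_q(x)-c(x)\big).
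\]
For a merged task, define
\[
f(\pi)\triangleq\xi\sum_{k=1}^r\ \sum_{x\text{ owned by }k}\nu_\pi(x)\big(W_{q_k}(x)-c_k(x)\big),\qquad F\triangleq\max_\pi f(\pi),
\]
where the maximum is over deterministic policies.

\begin{proposition}\label{prop:merge}
Every merged task $G$ has the following properties under every kernel $P$.
\begin{enumerate}
\item[(i)] $2J_P(\pi,G)-1\le f(\pi)$ for every deterministic $\pi$, and $2J_P^*(G)-1=F$.
\item[(ii)] $F\ge-\eps$.
\item[(iii)] $F$ is convex in $(c_1,\ldots,c_r)$. Replacing these baselines by $(c'_1,\ldots,c'_r)$ changes $F$ by at most $\big(\sum_k\|c_k-c'_k\|_{q_k}^2\big)^{1/2}$.
\item[(iv)] If $\sigma_1=1$, then $F\ge\xi\,\bias(y_1)-\Gamma$, where
\[
\Gamma\triangleq\sum_{x\in\cX}\nu_{q_1}(x)\one\{x\sim\pi_{q_k}\text{ for some }k\ge2\}.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Take $\xi=1$; the other sign is identical after complementing. Given that the trajectory passes through an $x$ owned by $k$, the expectation of $G_{q_k}(\tau)\one\{\tau\sim\pi_{q_k}\}$ is at most $W_{q_k}(x)$. Equality holds if $\pi$ continues as $\pi_{q_k}$. Any policy can be modified in this way after every owned prefix, without changing $\nu_\pi$.

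(ii) Draw $q'$ from $\lambda$. The probability that $\pi_{q'}$ reaches an owned prefix has expectation at most $\sum_k\sum_x\nu_{q_k}(x)\lambda(x)\le r\kappa=\eps$. Hence $\E f(\pi_{q'})\ge-\eps$.

(iii) Each $f(\pi)$ is affine in the baselines, so $F$ is convex. The measure $\nu_\pi$ has mass at most one, and $\nu_\pi\le\nu_{q_k}$ on the prefixes owned by $k$. The Cauchy--Schwarz inequality gives the stated bound for each $f(\pi)$, and hence for $F$.

(iv) Every $x\sim\pi_{q_1}$ in $\cX$ is either owned by index $1$ or has no owner. Those with no owner have $\nu_{q_1}$-mass at most $\Gamma$. Thus $f(\pi_{q_1})\ge\xi\,\bias(y_1)-\Gamma$.
\end{proof}

\subsection{Assumptions and main sample-complexity results}
Our general results use one assumption.

\begin{assumption}[Single-task learnability]\label{ass}
Every task is $(\eps,n)$-learnable over $\cP$.
\end{assumption}

A condition of this kind is necessary for solving $N$ arbitrary tasks, since all of them could be equal. It holds whenever one can learn a model whose trajectory laws are accurate for all policies, as in tabular MDPs and the low-rank MDPs of~\cite{flambe}. It can also hold when no such model can be learned; see Proposition~\ref{prop:limits}(b). Below, $\delta\in(0,1/2)$, and $O(\cdot)$ hides only universal constants.

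\begin{theorem}\label{thm:eval}
Under Assumption~\ref{ass}, for any $M\ge2$ queries there is a protocol that uses
\[
O\big(n^9B^8\eps^{-12}\log M\,\log(M/\delta)\big)
\]
episodes and has the following guarantee. For every $P\in\cP$, with probability at least $1-\delta$, it estimates all $M$ values to within $2000\eps$.
\end{theorem}

The proof is in Section~\ref{sec:analysis}. Our main result is a short consequence.

\begin{theorem}[\textbf{Personalized speedup}]\label{thm:main}
Under Assumption~\ref{ass}, for any tasks $G_1,\ldots,G_N$ there is a protocol that uses
\[
O\Big(n^9B^8\eps^{-12}\big(nB+\log(N/\delta)\big)^2\Big)
\]
episodes in total and has the following guarantee. For every $P\in\cP$, with probability at least $1-\delta$, it returns policies satisfying
\[
J_P^*(G_i)-J_P(\hat\pi_i,G_i)\le4002\,\eps\qquad\text{for all }i\in[N].
\]
\end{theorem}
\begin{proof}
Once the coins of the learner for $G_i$ are fixed, its output is a function of $n$ trajectories. Its possible outputs therefore form a list of at most $e^{nB}$ policies, which can be written down without playing any episodes. By~\eqref{eq:learn} and Markov's inequality, the list contains a $2\eps$-optimal policy with probability at least $1/2$ over the coins.

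For each task, take the union of $\lceil\log_2(2N/\delta)\rceil$ independent lists. With probability at least $1-\delta/2$, every union contains a $2\eps$-optimal policy. Apply Theorem~\ref{thm:eval}, with failure probability $\delta/2$, to all the resulting policy--task pairs. Their number satisfies $\log M=O(nB+\log(N/\delta))$. Giving each agent the candidate with the highest estimate loses at most a further $4000\eps$.
\end{proof}

\textbf{Discussion.} The theorem compares each agent with its own global optimum, and contains no heterogeneity term. The state and action spaces enter only through their logarithms. The average task of~\cite{zhu} can be included as one more task. The server also need not know who holds which task. Given a finite family containing all the tasks, it can solve the whole family, with $N$ replaced by the size of that family.

\textbf{Linear speedup.} The average number of episodes per agent is
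\[
\mathrm{poly}(n,B,1/\eps)\,\frac{\log^2(N/\delta)}{N}.
\]
The speedup is thus linear in $N$ up to logarithms and an $N$-independent polynomial factor. Because of that factor, the bound improves on separate learning only when $N$ exceeds a polynomial in $n$ and $B$. For finite classes the overhead is much smaller, and only Markov tasks need to be learnable.

\begin{theorem}[\textbf{Finite classes}]\label{thm:finite}
Suppose $\cP$ is finite and every Markov task is $(\eps,n)$-learnable. There is a protocol that is never told the tasks, uses
\[
O\big(nKB\eps^{-2}\log|\cP|\,\log(1/\delta)\big)
\]
episodes, and outputs a kernel $\hat P$. For every $P\in\cP$, with probability at least $1-\delta$, planning in $\hat P$ gives a $180K\eps$-optimal policy for all tasks simultaneously.
\end{theorem}

The advantages of Theorems~\ref{thm:main} and~\ref{thm:finite} cannot be combined.

\begin{proposition}\label{prop:limits}
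For every power of two $D\ge4$, there are classes with the following properties. The learnability statements hold for every $\eps$.
\begin{enumerate}
\item[(a)] $B=O(\log^2D)$, $|\cP|=2^{D-1}$, and every Markov task is learnable to accuracy $\eps$ in $O(\eps^{-2}\log(D/\eps))$ episodes. Yet solving a certain set of $D-1$ Markov tasks with error below $1/(8K)$ and probability $1/2$ takes $\Omega(D/\log^2D)$ episodes.
\item[(b)] $B=O(\log D)$, and every task is learnable to accuracy $\eps$ in $O(\eps^{-2}\log^2(D/\eps))$ episodes. Yet any protocol that plays at most $(D-1)/10$ episodes, and sees the task only afterwards, has error at least $1/4$ with probability at least $0.4$ on some kernel and task.
\item[(c)] $B=O(D)$, and every task is learnable to accuracy $\eps$ in $O(\log^3(D/\eps))$ episodes. Yet solving a certain set of $D$ tasks with error below $1/4$ and probability $1/2$ takes at least $D-1$ episodes.
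\end{enumerate}
\end{proposition}

Part (a) shows that Assumption~\ref{ass} must cover non-Markov tasks, even when all the agents' tasks are Markov. It also shows that the dependence on $\log|\cP|$ in Theorem~\ref{thm:finite} is nearly optimal. Part (b) shows that the server must know something about the tasks in Theorem~\ref{thm:main}. Part (c) shows that a polynomial dependence on $B$ is necessary there.

\section{Analysis}\label{sec:analysis}
For distributions $p$ and $p'$ on a finite set, let $h(p,p')=1-\sum_z\sqrt{p(z)p'(z)}$ be the squared Hellinger distance. We use the following standard facts.
\begin{itemize}
\item $h\le\TV\le\sqrt{2h}$, and $2h$ is at most the Kullback--Leibler divergence.
\item By Pinsker's inequality, the law of $(X,Y)$ is within total variation $\sqrt{I(X;Y)/2}$ of the product of its marginals. The conditional version also holds. If $X$ is a fair bit, the two conditional laws of $Y$ are within total variation $\sqrt{2I(X;Y)}$ of each other.
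\end{itemize}

\textbf{Sketch of proof.} We first show that honest labels rarely raise an alarm. This takes some care, since the learner can choose among $r$ queries after seeing the state, and so can collect all their errors. We also need the labels to be independent given $P$. The array in \texttt{Base} achieves both aims without calling the learner at a finer accuracy.

\begin{lemma}\label{lem:base}
Under Assumption~\ref{ass}, for every $P\in\cP$ and every $\lambda$, the merged task of a trial satisfies $\E F\le4\eps$.
\end{lemma}

Next, the part of a trajectory before the frontier is common enough to be handled by importance sampling. The only remaining error is the bias of the label.

\begin{lemma}\label{lem:is}
For any $P$ and any fixed label $y=(q,c)$, the estimate built from~\eqref{eq:is} has mean $v_q-\bias(y)$ and variance at most $\eps^2$.
\end{lemma}

The central step shows that a stage either reveals information about $q^*$ or predicts its value. Imagine planting the predicted label of $q^*$ among the honest labels of a trial. If this label is biased, the learner will detect it. But a transcript has far fewer than $r$ bits. As in set disjointness, it cannot detect one planted error among $r$ labels unless the trials already carry information about the planted query.

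\begin{lemma}\label{lem:stage}
Suppose Assumption~\ref{ass} holds, and consider a stage that starts from the law $\mu$. If $I(q^*;E_1,\ldots,E_L)\le\eta^2$, then the estimates produced by stopping at this stage satisfy
\[
\Pr\big(|\hat v_{q^*}-v_{q^*}|>1710\eps\big)\le0.09.
\]
\end{lemma}

Since $q^*$ has entropy at most $\log M$, few stages can be informative. The entropy of $P$ never enters the argument.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:base}}]
Fix $P$, and consider a run in which $q_{1,1}$ is also drawn from $\lambda$.

\textbf{Step 1: the array is accurate.} The potential $\Phi=\sum_{k,j}\|W_{q_{k,j}}-c_{k,j}\|_{q_{k,j}}^2$ lies in $[0,rm]$. On a prefix $x$ that is updated for owner $k$, we have $\nu_{q_{k,j_k}}(x)=\nu_{\hat\pi}(x)$. Clipping cannot increase the error. One iteration therefore changes $\Phi$ by at most
\[
-2\eps f(\hat\pi)+\eps^2.
\]
Given the merged task and the past, Proposition~\ref{prop:merge}(i) and~\eqref{eq:learn} give $\E f(\hat\pi)\ge F-2\eps$. Writing $F_t$ for the value of $F$ in iteration $t$ and summing, we obtain
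\[
\frac1T\sum_{t=1}^T\E F_t\le2\eps+\frac\eps2+\frac{rm}{2\eps T}\le3\eps.
\]
The indices, mask and sign of an iteration are independent of the array and its current baselines. By convexity, $\E F\le3\eps$ also holds for the averaged baselines $\tilde c_{k,j}$ with fresh indices, mask and sign.

The law of the array $(q_{k,j},\tilde c_{k,j})$ is invariant under permutations of $k$, and under a separate permutation of $j$ for each $k$. Hence the labels $(q_{k,1},\tilde c_{k,1})_{k\in[r]}$ satisfy $\E F\le3\eps$.

\textbf{Step 2: decoupling.} Define
\[
c'_k=\E[\tilde c_{k,1}\mid q_{1,1},\ldots,q_{r,1}].
\]
By Jensen's inequality, the labels $(q_{k,1},c'_k)$ satisfy $\E F\le3\eps$. Let $\bar c_q$ be the expected output of a run for $q$. By symmetry, $\E[\tilde c_{k,1}\mid q_{k,1}]=\bar c_{q_{k,1}}$.

Fix $k$ and $x$, and condition on $q_{k,1}$. The $m$ blocks $(q_{k',j})_{k'\ne k}$, indexed by $j\in[m]$, are independent. The conditional expectations of $\tilde c_{k,1}(x)-\bar c_{q_{k,1}}(x)$ given the individual blocks are therefore mutually orthogonal projections of one centered variable, whose variance is at most $1/4$. They have equal variances, since permuting the blocks preserves the law of the array and fixes entry $(k,1)$. By Bessel's inequality, each has variance at most $1/(4m)$. The projection for $j=1$ is $c'_k(x)-\bar c_{q_{k,1}}(x)$, so
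\[
\E\|c'_k-\bar c_{q_{k,1}}\|_{q_{k,1}}^2\le\frac1{4m}.
\]
Since \texttt{Base} averages $m$ independent runs, we also have $\E\|\texttt{Base}(q)-\bar c_q\|_q^2\le1/(4m)$. Two applications of Proposition~\ref{prop:merge}(iii) show that honest labels satisfy
\[
\E F\le3\eps+2\sqrt{r/(4m)}\le4\eps.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:is}}]
In the final episodes, a prefix $x$ occurs with probability $P(x)\lambda(x)$. Also, $P(x^-)=P(x)$ for $x\in\cX$. The mean of~\eqref{eq:is} is therefore
\[
\E^{\pi_q,P}\big[G_q(\tau)\one\{\tau\text{ avoids }\cX\}\big]+\sum_x\nu_q(x)c(x)=v_q-\bias(y).
\]
At most one term in~\eqref{eq:is} is nonzero. Indeed, suppose the term of $x$ is nonzero. After $x^-$, the trajectory either deviates from $\pi_q$ or enters the frontier. In both cases the first term and the terms of all longer prefixes vanish.

By minimality, $\lambda(x^-)\ge\kappa$ for $x\in\cX$. Thus~\eqref{eq:is} lies in $[0,1/\kappa]$. Its mean is at most one, so its variance is at most $1/\kappa$. Averaging over the episodes proves the claim.
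\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:stage}}]
The label $y^\circ$ is a function of $n_1$ trajectories and of coins that are independent of $P$. Given $P$, it is independent of the trials. Hence
\[
I(y^\circ;E_1,\ldots,E_L)\le I(y^\circ;P)\le n_1B.
\]
The chain rule, the choice of $\ell$ and the hypothesis of the lemma now give
\begin{equation}\label{eq:small}
I(y^\circ;E_{\ell+1}\mid Z)\le\eta^2,\qquad I(q^*;Z,E_{\ell+1})\le\eta^2.
\end{equation}

Consider two versions of the trial that follows $Z$. Version $w=0$ is an ordinary trial. In version $w=1$, which is used only in the analysis, $y_1$ is replaced by the predicted label of $q^*$. For $w,b\in\{0,1\}$, let $\cD_{wb}$ be the law of $(Z,\mathbf y,\xi,\Pi)$ in version $w$, given $\sigma_1=b$. We will show that $\cD_{00}$ and $\cD_{11}$ are close.

\textbf{Step 1: activating an honest label has little effect.} In version $0$, the bits of $\sigma$ are independent of each other and of $(Z,\mathbf y,\xi)$. Therefore
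\[
\sum_{k=1}^rI(\sigma_k;Z,\mathbf y,\xi,\Pi)\le I(\sigma;\Pi\mid Z,\mathbf y,\xi)\le2nB+1\le3nB.
\]
By symmetry, each summand is at most $3nB/r\le\eta^2/2$. It follows that
\begin{equation}\label{eq:first}
\TV(\cD_{00},\cD_{01})\le\eta.
\end{equation}

\textbf{Step 2: planting an inactive label has little effect.} Condition on $\sigma_1=0$, and put $V=(y_2,\ldots,y_r,\xi,\Pi)$. The merged task does not use $y_1$. Thus $(P,q^*,Z,V)$ has the same law in both versions, and in version $0$ we may replace $y_1$ by $y^\circ$ without changing the joint law.

The event $\sigma_1=0$ has probability $1/2$ and is independent of $(Z,y^\circ,q^*)$. Under this conditioning,~\eqref{eq:small} therefore gives
\[
I(y^\circ;V\mid Z)\le2\eta^2,\qquad I(q^*;Z,V)\le2\eta^2.
\]
Define a reference law by first drawing $(Z,V)$, and then drawing $y_1$ from the law of $y^\circ$ given $Z$ alone. By the first bound, $\cD_{00}$ is within $\eta$ of this law.

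Since $q^\circ$ is independent of $Z$, the reference law can also be generated by drawing an independent query from $\lambda$ and forming its predicted label. The law $\cD_{10}$ is generated in the same way, with $q^*$ as the query. The marginal law of $q^*$ is $\lambda$, so the second bound puts $\cD_{10}$ within $\eta$ of the reference law. Hence
\begin{equation}\label{eq:second}
\TV(\cD_{00},\cD_{10})\le2\eta.
\end{equation}

\textbf{Step 3: cut and paste.} Each of the four laws factors as
\[
\cD_{wb}(z,\mathbf y,\xi,\Pi)=\Big[\sum_P{\Pr}_w(P,z,\mathbf y,\xi)\prod_{\tau\in\Pi}P(\tau)\Big]\,\beta_b(\mathbf y,\xi,\Pi).
\]
Here $\beta_b$ is the probability that the server produces the actions and alarm bit of $\Pi$ when it is fed the states of $\Pi$. This probability is over $\sigma_2,\ldots,\sigma_r$ and the learner's coins, with $\sigma_1=b$. It depends on neither $P$ nor $w$, while the bracket does not depend on $b$.

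Consequently $\cD_{00}\cD_{11}=\cD_{01}\cD_{10}$ pointwise. With~\eqref{eq:first} and~\eqref{eq:second}, this gives $h(\cD_{00},\cD_{11})=h(\cD_{01},\cD_{10})\le3\eta$, and so
\begin{equation}\label{eq:paste}
\TV(\cD_{00},\cD_{11})\le\sqrt{6\eta}<0.01.
\end{equation}

\textbf{Step 4: the planted label is nearly unbiased.} In either version,~\eqref{eq:learn} and Proposition~\ref{prop:merge}(i) give
\begin{equation}\label{eq:Fhat}
\E\big[\,|\hat F-F|\ \big|\ P,\mathbf y,\sigma,\xi\big]\le2\eps+n^{-1/2}\le3\eps.
\end{equation}
In version $0$, the variable $F+\eps$ is nonnegative by Proposition~\ref{prop:merge}(ii), and has mean at most $5\eps$ by Lemma~\ref{lem:base}. Given $\sigma_1=0$, its mean is at most $10\eps$, so the positive part of $\hat F$ has mean at most $13\eps$. The alarm probability is therefore at most $0.01$ under $\cD_{00}$. By~\eqref{eq:paste}, it is at most $0.02$ under $\cD_{11}$.

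Now work in version $1$ with $\sigma_1=1$. By~\eqref{eq:Fhat} and Markov's inequality, $\Pr(F\ge1600\eps)\le0.03$. The queries $q_2,\ldots,q_r$ are drawn from $\lambda$ independently of $(P,q^*)$, so $\E\Gamma\le r\kappa=\eps$ and $\Pr(\Gamma\ge100\eps)\le0.01$. Proposition~\ref{prop:merge}(iv) yields
\[
\Pr\big(\xi\,\bias(y_1)\ge1700\eps\big)\le0.04.
\]
The sign $\xi$ is independent of $(P,y_1)$, so $\Pr(|\bias(y_1)|\ge1700\eps)\le0.08$. Finally, Lemma~\ref{lem:is} and Chebyshev's inequality bound the sampling error by $10\eps$, except with probability $0.01$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:eval}}]
Fix a finitely supported prior, and imagine running all $\lceil20\eta^{-2}\log M\rceil$ stages. Let $I_j$ be the mutual information between $q^*$ and the records of stage $j$, under the posterior at the start of that stage. The chain rule gives $\sum_j\E I_j\le\log M$, and hence $\Pr(I_{j^*}>\eta^2)\le0.05$.

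Clip the estimates to $[0,1]$ and round them to multiples of $\eps$. By Lemma~\ref{lem:stage}, Algorithm~\ref{alg} estimates $v_{q^*}$ to within $2000\eps$ with probability at least $0.85$. Since $r=O(nB)$ and $n_1=O(n^4B^3\eps^{-6})$, it uses at most
\[
O\big(L(rn_1+2n)\log M+r\eps^{-3}\big)=O\big(n^9B^8\eps^{-12}\log M\big)
\]
episodes, whatever the prior.

There are finitely many deterministic protocols with this budget and output grid. For each finite subset of $\cP\times\cQ$, the minimax theorem gives a mixture of them that succeeds with probability at least $0.85$ on every pair in the subset. The set of mixtures is compact, so one mixture does this for all pairs $(P,q)$. Run it $O(\log(M/\delta))$ times and take the median estimate for each query. Hoeffding's inequality and a union bound complete the proof.
\end{proof}

The next proof uses two published facts about laws $p,p'$ of a finite random sequence. Let $h_t$ be the squared Hellinger distance between their conditional laws of the $t$-th term given the past. Then
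\begin{equation}\label{eq:hel}
h(p,p')\le7\,\E_p\sum_th_t,\qquad\qquad\E_p\,h_t\le4\,h(p,p')\quad\text{for every }t.
\end{equation}
The first inequality is the subadditivity lemma of~\cite{fhqr}. The second follows from the triangle inequality and data processing; see~\cite{fkqr}.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:finite}}]
In this proof, $x$ denotes a state--action pair, $x_t=(s_t,a_t)$, and $r=\lceil10^8nB\rceil$. Let $P^\pi$ be the trajectory law, and let $d(P,P')=\max_\pi\TV(P^\pi,P'^\pi)$.

Fix a law $\mu$ on $\cP$. Let $\bar P=\E_\mu P$ be the mean kernel, and let $I$ be the largest mutual information between $P$ and one episode. We claim that
\begin{equation}\label{eq:claim}
I\le I_0\triangleq\frac{\eps^2}{224Kr}\quad\Longrightarrow\quad\mu\{d(P,\bar P)>15K\eps\}\le0.1.
\end{equation}

\textbf{Step 1: uncertainty is small along every policy.} Put $h_P(x)=h(P(\cdot|x),\bar P(\cdot|x))$ and $\bar h=\E_\mu h_P$. For independent draws $P,P'$ from $\mu$, the triangle inequality through the mixture law gives $\E h(P^\pi,P'^\pi)\le2I$. The second part of~\eqref{eq:hel} and convexity give $\E_\mu\E^{\pi,P}\sum_th_P(x_t)\le8KI$. The first part then gives $\E_\mu h(P^\pi,\bar P^\pi)\le56KI$. Applying the second part again, we obtain for every $\pi$
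\begin{equation}\label{eq:hbar}
\E^{\pi,\bar P}\sum_t\bar h(x_t)\le224K^2I\le K\eps^2/r.
\end{equation}

\textbf{Step 2: merging alternatives into one Markov task.} Suppose~\eqref{eq:claim} fails. Draw $P_1,\ldots,P_r$ from $\mu$ and uniform signs $\xi_1,\ldots,\xi_r$, all independently. Let
\[
d_j(x)=\TV(P_j(\cdot|x),\bar P(\cdot|x)),\qquad u(x)=\sqrt{8r\bar h(x)}.
\]
By Markov's inequality, $\Pr(d_j(x)>u(x))\le1/(4r)$. Say that $j$ owns $x$ if it is the only index with $d_j(x)>u(x)$. In that case choose $U\subseteq\cS$ with $P_j(U|x)-\bar P(U|x)=d_j(x)$, and set
\[
R(x,s')=\tfrac12+\tfrac{\xi_j}2\big(\one\{s'\in U\}-\bar P(U|x)\big).
\]
Set $R=1/2$ elsewhere, and let $G$ be the resulting Markov task. Under $\bar P$, every policy has value $1/2$.

Suppose $\TV(P_j^\pi,\bar P^\pi)>15K\eps$ for some $\pi$, chosen as a function of $P_j$. Couple the two processes optimally at each step until they separate. The law of the common prefix is dominated by both trajectory laws, so
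\[
15K\eps<\E^{\pi,P_j}\sum_td_j(x_t)\one\{d_j(x_t)>u(x_t)\}+\E^{\pi,\bar P}\sum_tu(x_t).
\]
By~\eqref{eq:hbar} and Cauchy--Schwarz, the last term is at most $3K\eps$. The first term thus exceeds $12K\eps$. Given $P_j$, pairs not owned by $j$ contribute at most a quarter of it in expectation. With probability at least $1/2$, the owned pairs therefore contribute at least $6K\eps$.

With probability at least $1/4$ over the signs, $\xi_j=1$ and the other owners make a nonnegative total contribution to $J_{P_j}(\pi,G)-1/2$. Altogether, each $j$ satisfies
\begin{equation}\label{eq:good}
J_{P_j}^*(G)\ge\tfrac12+3\eps
\end{equation}
with probability at least $1/80$. Hence, with probability at least $1/160$, at least $r/160$ indices satisfy~\eqref{eq:good}.

Next, $\E\exp(\sum_jh_{P_j}(x))\le\exp(2r\bar h(x))$. Except with probability $1/200$, it follows that $\sum_jh_{P_j}(x)\le2r\bar h(x)+\log(200|\cS||\cA|)$ for all $x$. Fix a draw for which this holds and at least $r/160$ indices satisfy~\eqref{eq:good}. By~\eqref{eq:hbar}, every $\pi$ then satisfies
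\[
\frac1r\sum_j\E^{\pi,\bar P}\sum_th_{P_j}(x_t)\le\zeta\triangleq\frac{7B}r.
\]

\textbf{Step 3: this task is too hard.} Run the learner for $G$ on $\bar P$. By~\eqref{eq:hel}, every policy satisfies $r^{-1}\sum_j|J_{P_j}(\pi,G)-1/2|\le\sqrt{14\zeta}$. The event $J_{P_j}(\hat\pi,G)\ge1/2+\eps$ therefore has probability at most $\sqrt{14\zeta}/\eps\le\sqrt{14n\zeta}$, on average over $j$.

By~\eqref{eq:hel} applied to all $n$ episodes, running the learner on $P_j$ instead changes this average by at most $\sqrt{14n\zeta}$. The average is then at most $2\sqrt{14n\zeta}<1/320$. On the other hand,~\eqref{eq:learn} makes the probability at least $1/2$ for each $j$ satisfying~\eqref{eq:good}, so the average is at least $1/320$. This contradiction proves~\eqref{eq:claim}.

\textbf{Step 4: the protocol.} Given a prior, repeatedly play a most informative policy and update the posterior. Stop just before an episode chosen uniformly from the first $\lceil10I_0^{-1}\log|\cP|\rceil$. By the chain rule, $I\le I_0$ holds at that time with probability at least $0.9$. Output the member of $\cP$ nearest to the current $\bar P$. By~\eqref{eq:claim}, it is within $30K\eps$ of $P$ with probability at least $0.8$.

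The minimax theorem gives the same guarantee for every $P\in\cP$. Repeat $O(\log(1/\delta))$ times, and choose an output within $60K\eps$ of a majority of the outputs. With probability at least $1-\delta$, it exists and is within $90K\eps$ of $P$. Planning in it loses at most $180K\eps$ on any task.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:limits}}]
Write $D=2^d$. For learnability it suffices to obtain expected error $O(\eps)$ and then rescale $\eps$.

\textbf{(a)} Index the models by $z\in\{0,1\}^{\mathbb F_2^d}$ with $z_0=0$. Choose maps $C_z:[6D^2]\to\mathbb F_2^d$ such that any two agree on at most a $2/D$ fraction of the inputs. Random maps have this property with positive probability, by the Chernoff and union bounds.

There are two actions, and $K=d+2$. The first $d$ actions select a leaf $j\in\mathbb F_2^d$ of a binary tree. The next state is $(w,v)=(w,j+C_z(w))$, with $w$ uniform. From $(w,v)$, either action leads to $o\in\mathbb F_2^d$ with probability $(1+z_j\chi_j(o))/D$, where $j=v+C_z(w)$ and $\chi_j(o)=(-1)^{\langle j,o\rangle}$.

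Given a Markov reward $R$, define
\[
\phi_j(w,v)=\max_a\Big|\frac1D\sum_oR((w,v),a,o)\chi_j(o)\Big|,\qquad e_j=\E_w\sum_v\phi_j(w,v)^2.
\]
Parseval's identity gives $\sum_je_j\le2D$. Call $j$ heavy if $e_j>D\eps^2/4$, and light otherwise. At most $8/\eps^2$ leaves are heavy. Call $z$ exceptional if $\E_w\phi_j(w,j+C_z(w))>\eps$ for some light $j$. If this holds for $k$ models and the same $j$, then Cauchy--Schwarz gives $(k\eps)^2\le e_j(k+2k^2/D)$, so $k\le D/2$. There are thus at most $D^2$ exceptional models.

Every episode reveals a sample $(w,C_z(w))$. With probability $1-\eps$, $O(\log(D/\eps))$ samples eliminate all incorrect exceptional models. If one survives, plan in it. Otherwise, determine $z_j$ for each heavy $j$ using $O(\log(2/\eps))$ episodes, and treat $z_j$ as zero in the last transition for each light $j$. This changes every policy's value by at most $\eps$. The best last action is now known, and it remains to compare $2D$ choices of a leaf and an action at that leaf. The value of each is the mean of a known bounded function of $(w,C_z(w))$, so $O(\eps^{-2}\log(D/\eps))$ samples suffice.

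For $i\ne0$, let task $i$ pay $1/2$ for entering leaf $i$, pay $3/4$ for entering leaf $0$, and pay $\one\{\chi_i(o)=1\}$ at the end. Before division by $K$, leaf $i$ has value $1+z_i/2$, leaf $0$ has value $5/4$, and the other leaves have value $1/2$. A policy with error below $1/(8K)$ therefore determines $z_i$. With $t$ episodes there are at most $e^{tB}$ transcripts, so a uniform $z$ is recovered with probability at most $e^{tB}2^{1-D}$. Hence $t=\Omega(D/B)$.

\textbf{(b)} Let $K=1$. There is an arm for each nonzero $d$-bit string, together with $d$ hint actions and one safe action. A model is a triple $(j,\xi,g)$, where $j$ is an arm, $\xi$ is a sign, and $g:[D^3]\to\{\pm1\}$. Every action returns $(w,b)\in[D^3]\times\{\pm1\}$ with $w$ uniform. Arm $j$ returns $b=\xi g(w)$. Hint $\ell$ returns $b=g(w)$ if $j_\ell=1$. In all other cases $b$ is an independent fair sign.

Given a task $G$, let $\theta_a=\E[b\,g(w)G(a,w,b)]$ for uniform $(w,b)$. The value of action $a$ differs from the known uniform mean of $G(a,\cdot)$ by $0$ or $\pm\theta_a$. Playing each hint $O(\eps^{-2}\log(D/\eps))$ times estimates all the products $j_\ell\theta_a$ with error below $\eps/4$, with probability $1-\eps$. If every estimate is at most $\eps$ in magnitude, then all values are known to within $5\eps/4$, because $j\ne0$. Otherwise we have found an $a$ with $|\theta_a|>3\eps/4$, and thresholding its estimates at magnitude $\eps/2$ reveals $j$. It then remains only to sample arm $j$ and the hints.

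For the lower bound, draw $(j,\xi,g)$ uniformly. Until some $w$ repeats, the observations are independent and uniform, whatever $j$ is. A protocol that plays at most $(D-1)/10$ episodes without seeing the task thus plays arm $j$ with probability at most $0.11$. Now reveal the task that pays $\one\{b=g(w)\}$ on arm $j$, pays $1/2$ on the safe action, and pays $0$ otherwise. If arm $j$ was not played, $\xi$ is still uniform given the data and the task. Every policy has error at least $1/4$ for one of the two signs, so the failure probability exceeds $0.4$.

\textbf{(c)} Let $K=1$ and $\cA=\mathbb F_2^D$. In model $p\in\mathbb F_2^D$, action $a$ returns the bit $\langle a,p\rangle$. For a task $G$ and a threshold $u$, each function $p\mapsto\one\{G(a,\langle a,p\rangle)\ge u\}$ is affine over $\mathbb F_2$. Choose at most $D+1$ of these functions that span the others. Some action reaches the threshold if and only if one of the chosen functions equals one at $p$.

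A random linear combination of any subfamily can be evaluated in one episode. It is a fair bit if some member equals one, and is zero otherwise. Repeating this test and bisecting finds an action that reaches the threshold, or reports that none exists, in $O(\log^2(D/\eps))$ episodes with failure probability $\eps^2$. Bisection on $u$ gives the upper bound.

For the lower bound, let task $i$ pay the returned bit on the $i$-th unit vector, pay $1/2$ on the zero vector, and pay $0$ otherwise. A policy with error below $1/4$ determines $p_i$. Each episode returns one bit, so recovering a uniform $p$ with probability $1/2$ takes at least $D-1$ episodes.
\end{proof}

\section{Conclusion}
With shared dynamics, the ability to learn each task separately implies the ability to learn exponentially many tasks together, at polynomial total cost and with a guarantee for every agent. This needs neither similarity between the tasks nor structure in the dynamics. In general, it does need learnability of trajectory-level rewards and some knowledge of the tasks during exploration. Two questions remain open: whether the dependence on $n$ in Theorem~\ref{thm:main} can be made nearly linear, and whether a single-task learner with few rounds of adaptivity yields a protocol with few rounds of communication.

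\end{document}
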